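\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bv{\mathbf{v}}
\def\bu{\mathbf{u}}
\def\bb{\mathbf{b}}
\def\ba{\mathbf{a}}
\def\X{\mathbf{X}}
\def\K{\mathbf{K}}
\def\om{\mathbf{\Omega}}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\cP{\mathcal{P}}
\def\cH{\mathcal{H}}
\def\cR{\mathcal{R}}
\def\cM{\mathcal{M}}
\def\cD{\mathcal{D}}
\def\Div{{\rm Div}\,}
\def\im{{\rm Im}\,}
\def\re{{\rm Re}\,}
\def\ii{{\rm i}}

\title{Representation of chance-constraints with root-exponential guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\X^*_\epsilon=\{\x\in\X:{\rm Prob}[(\x,\omega)\in\K]\geq1-\epsilon\}$, where $\K$ is an arbitrary basic semi-algebraic set. Lasserre showed that semidefinite programming yields polynomials $h_d$ of degree $d$ whose super-level sets converge to $\X^*_\epsilon$ in Lebesgue measure. For noise with an analytic density on a box, we construct semidefinite programs of size polynomial in $d$ that yield outer and inner approximations of the same form with error $O(e^{-c\sqrt d})$. This holds for every $\epsilon\in(0,1)$, in every dimension, and with no regularity assumption on $\K$. For Gaussian or exponential noise it holds for almost every $\epsilon$. The exponent $1/2$ is optimal: for each $\gamma>1/2$ there is a chance-constraint with uniform noise such that, for large $d$, no polynomial inequality of degree $d$ has error below $e^{-d^\gamma}$.
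\end{abstract}

\section{Introduction}

Consider a decision $\x$ in the box $\X=[-1,1]^n$ and a random parameter $\omega\in\R^p$ with known distribution $\mu$, supported on $\om$. The acceptable pairs form a basic semi-algebraic set
\begin{equation}\label{setk}
\K=\{(\x,\omega)\in\X\times\R^p:\ g_j(\x,\omega)\geq0,\ j=1,\ldots,m\}\subset\X\times\om .
\end{equation}
With $\K_\x:=\{\omega:(\x,\omega)\in\K\}$, the decision $\x$ succeeds with probability $F(\x):=\mu(\K_\x)$. A risk level $\epsilon\in(0,1)$ defines the feasible set and its strict version,
\[
\X^*_\epsilon:=\{\x\in\X:F(\x)\geq1-\epsilon\},\qquad
\X^\circ_\epsilon:=\{\x\in\X:F(\x)>1-\epsilon\}.
\]
In general $F$ is neither smooth nor semi-algebraic. One would like to replace the condition $\x\in\X^*_\epsilon$ by a single inequality $h_d(\x)\geq0$ of degree at most $d$, since this turns a chance-constrained problem with polynomial data into a polynomial optimization problem. The cost of the latter grows quickly with $d$, so it matters how large $d$ has to be.

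Lasserre \cite{las} obtained such polynomials from the moment-SOS hierarchy, building on \cite{sirev,jal}. His main theorem states that they are derived from polynomial majorants of $F$ that converge to $F$ in $L_1$. It follows that $\lambda(\{h_d\geq0\}\setminus\X^*_\epsilon)\to0$, with $\lambda$ the Lebesgue measure on $\X$, and similarly for inner approximations of $\X^\circ_\epsilon$. No rate is given. Lasserre and Weisser \cite{lw} extended the convergence to distributionally robust constraints.

The $L_1$ error in \cite{las} is the error of a hierarchy for the measure of $\K$, and rates are known for the volume problem. Korda and Henrion \cite{kh} proved $O(1/\log\log d)$. Schlosser et al. \cite{stl} proved algebraic rates, with and without the Stokes constraints of Tacchi et al. \cite{tlh}, whose exponents deteriorate with the dimension. The optimal degree bounds for Putinar's theorem announced in \cite{opt} are also algebraic. Henrion and Lasserre \cite{hl} recently obtained an exponential rate for the volume of the sub-level set of a positive quasi-homogeneous polynomial. That result concerns one set with smooth boundary, whereas the sets $\K_\x$ degenerate and change topology as $\x$ varies. In fact no analysis can give a super-polynomial rate for the scheme of \cite{las}, with or without Stokes constraints; see Example \ref{ex1}.

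\subsection*{Contribution}

We treat two classes of distributions.
\begin{itemize}
\item[(C)] $\om\subset[-1,1]^p$, and the density of $\mu$ on $\om$ is the restriction of a nonnegative real-analytic function on the closed box $[-1,1]^p$.
\item[(E)] $d\mu=e^{-q}1_\om\,d\omega$, where $q$ is a nonconstant polynomial with $q(\omega)\geq c|\omega|^{\deg q}-C$ on $\om$, for some $c,C>0$. This includes the Gaussian and exponential distributions.
\end{itemize}
From semidefinite programs with matrices of order $O(d^{n+p})$ we obtain sets $\underline\X^d_\epsilon\subset\X^*_\epsilon\subset\overline\X^d_\epsilon$, each defined in $\X$ by one polynomial inequality of degree at most $d$, such that
\begin{equation}\label{rate}
\lambda(\overline\X^d_\epsilon\setminus\X^*_\epsilon)+\lambda(\X^\circ_\epsilon\setminus\underline\X^d_\epsilon)\leq C\,e^{-c\sqrt d}.
\end{equation}
This holds for every $\epsilon$ in case (C) and for almost every $\epsilon$ in case (E); see Theorem \ref{main} and Corollary \ref{sets}. Accuracy $t$ therefore requires only degree $O(\log^2(1/t))$, and programs of size polylogarithmic in $1/t$. The programs do not depend on $\epsilon$. If no $g_j(\x,\cdot)$, $\x\in\X$, is the zero polynomial, we also obtain a pointwise guarantee: both sets lie between $\X^*_{\epsilon-t}$ and $\X^*_{\epsilon+t}$ with $t=Ce^{-c\sqrt d}$.

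A second contribution is that $\sqrt d$ in (\ref{rate}) cannot be replaced, in all dimensions, by any larger power of $d$, however the polynomial is computed (Theorem \ref{lower}).

The change with respect to \cite{las} is that the test functions and the Stokes vector fields are rational, with a denominator fixed in advance. This denominator is cleared at the end. Its zeros cluster geometrically, as in Newman's approximation of $|x|$ \cite{newman}. Boull\'e et al. \cite{bhh} used such clustering along a given algebraic curve. Here the main task is to find finitely many hypersurfaces that also suffice for all the partial integrals with respect to $\omega$, and then to produce sum-of-squares certificates without losing in the order of the degree.

The proof borrows several other ideas. Solving a divergence equation to analyze Stokes constraints comes from \cite{tlh}. Deforming a path by interpolating the motion of roots is in the spirit of the Whitney interpolation used in \cite{pp}. Lifting to the graph of a polynomial map is Oka's classical device, and a related lifting is used for degree bounds in \cite{hvz}. Lemma \ref{approx} uses Hermite's formula as in Walsh \cite{walsh}.

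Our results concern the order of growth in $d$. The constants come from an elimination procedure and are very large, and we make no claim of practical efficiency. Also, like the Stokes acceleration in \cite{las} and unlike its basic convergence theorem, we use the density of $\mu$ and not only its moments.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}

Put $M:=n+p$ and $\z=(\x,\omega)$, and let $\nu$ be the uniform probability measure on $[-1,1]^p$. For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients. We normalize $\|g_j\|=1$ and let $D_0\geq1$ bound the degrees of the $g_j$. Writing $g_j=\sum_\alpha g_{j\alpha}(\x)\omega^\alpha$, define
\begin{equation}\label{weight}
w(\x):=\prod_{j=1}^m\sum_\alpha g_{j\alpha}(\x)^2 .
\end{equation}
This polynomial is nonzero and takes values in $[0,1]$ on $\X$. It vanishes exactly where some $g_j(\x,\cdot)$ is identically zero.

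The letters $C,c$ denote positive constants that may change from line to line. They depend on the fixed data but never on the parameters $\eta,\beta,J,k,N,d$ below. A holomorphic function is {\it real} if $f(\bar\z)=\overline{f(\z)}$.

\noindent{\bf Sectors.} For $\theta,\eta\in(0,1/2]$ let
\[
U(\theta,\eta):=\{y\in\CC:\ |y|<1+\theta,\ |\im y|<\theta(|y|+\eta)\}.
\]
This is a star-shaped neighborhood of $[-1,1]$. If $\theta_1<\theta_2$, then
\begin{equation}\label{nest}
{\rm dist}\big(U(\theta_1,\eta),\,\CC\setminus U(\theta_2,\eta)\big)\geq(\theta_2-\theta_1)\eta/2 .
\end{equation}

\noindent{\bf Lists.} A {\it list} in $l$ variables is a tuple $\cP=(P_1,\ldots,P_L)$ of real polynomials with $\|P_i\|\leq1$ for all $i$, and $P_i=z_i$ for $i\leq l$. Constants and repetitions are allowed, and constants have degree $0$. We also regard $\cP$ as a map $\CC^l\to\CC^L$, and put
\[
W(\cP,\theta,\eta):=\cP^{-1}\big(U(\theta,\eta)^L\big)\supset[-1,1]^l .
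\]

\subsection{Integrating in one variable}

Let $\cP$ be a list in the variables $\z=(\z',t)$, where $t$ is the last one, and let $D\geq1$ bound its degrees. We define a longer list $\cP'$.

Consider $L$ univariate polynomials $\sum_{j=0}^Db_{ij}s^j$, $i=1,\ldots,L$, with indeterminate coefficients $\bb=(b_{ij})$. Let $a_1,\ldots,a_{LD}$ be all their roots, and put $a_{LD+1}=0$, $a_{LD+2}=1$. Let $\mathcal G$ be the group of permutations of the indices that permute the roots of each polynomial among themselves and fix the last two indices. By the theorem on symmetric functions, the coefficients of
\[
R_\bb(T):=\prod_{i=1}^Lb_{iD}^{|\mathcal G|}\ \prod_{\sigma\in\mathcal G}\Big(T_0+\sum_{i<j}T_{ij}\,(a_{\sigma i}-a_{\sigma j})\Big)
\]
belong to $\mathbb Z[\bb]$. Let $\mathcal U$ be the finite set of nonzero polynomials among these coefficients, the $b_{iD}$, and their partial derivatives of all orders. Let $A$ be the largest degree in $\mathcal U$.

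Now define $\bb(\z)$ by $P_i(\z',st)=\sum_jb_{ij}(\z)s^j$. The list $\cP'$ consists of $\cP$ followed by the polynomials $u(\bb(\z))$, $u\in\mathcal U$, each divided by its norm if that norm exceeds $1$.

\begin{lem}\label{path}
For every $\theta\in(0,1/2]$ there is $\theta'\in(0,\theta]$ with the following property. For all $\eta\in(0,1/2]$ and $(\z',t)\in W(\cP',\theta',\eta^A)$ there is a path $\gamma:[0,1]\to\CC$ from $0$ to $1$ such that $s\mapsto\gamma(s)-s$ is $\frac12$-Lipschitz and
\[
(\z',\gamma(s)t)\in W(\cP,\theta,\eta),\qquad s\in[0,1].
\]
\end{lem}
\begin{IEEEproof}
We choose a small $\delta>0$ depending on $\theta$, and then $\theta'\leq\delta$ depending on $\delta$. In this proof $C,c$ depend only on $\cP$. Write $\bb=\bb(\z)$.

{\it Step 1: removing degeneracies.} For $u\in\mathcal U$ let $u_*(\bv):=u(\bb+\delta\eta\bv)$. Its coefficients are $(\delta\eta)^{|\alpha|}\partial^\alpha u(\bb)/\alpha!$. Since $u$ has a nonzero integer coefficient of top degree, $\|u_*\|\geq(\delta\eta)^A$. By hypothesis $|\im\partial^\alpha u(\bb)|\leq\theta'(|\partial^\alpha u(\bb)|+C\eta^A)$ for all $\alpha$. Hence, for real $\bv$ with $|\bv|_\infty\leq1$,
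\[
|\im u_*(\bv)|\leq\theta'(\|u_*\|+C\eta^A)\leq C\delta^{-A}\theta'\|u_*\|.
\]
On tuples of complex polynomials of degree at most $A$ and norm $1$, the maximum over such $\bv$ of the smallest modulus is a continuous positive function. By compactness, some $\bv$ satisfies $|u_*(\bv)|>c\|u_*\|$ for all $u\in\mathcal U$. Put $\bb^*:=\bb+\delta\eta\bv$. Then $b^*_{iD}\neq0$ and
\begin{equation}\label{nearreal}
|\im u(\bb^*)|\leq\theta''|u(\bb^*)|,\quad u\in\mathcal U,\qquad\theta'':=C\delta^{-A}\theta'.
\end{equation}
Moving $\bv$ slightly, we may assume that the points $a_i$ associated with $\bb^*$ are distinct.

{\it Step 2: the roots are nearly symmetric.} Let $R^*$ be $R_{\bb^*}$ with each $T_{ij}$ replaced by $T_{ij}/|a_i-a_j|$, and let $\overline{R^*}$ have the conjugate coefficients. By (\ref{nearreal}), $\|R^*-\overline{R^*}\|\leq2\theta''\|R^*\|$.

If two products of $|\mathcal G|$ linear forms have small enough relative distance, then each factor of the first is as close as we wish, in projective space, to a factor of the second. This follows from compactness and unique factorization. Apply it to the factor of $R^*$ indexed by the identity, all of whose coefficients have modulus $1$. For $\theta'$ small enough we get $\theta''\leq\delta$ and some $\sigma\in\mathcal G$ with
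\begin{equation}\label{match}
\big|\overline{a_{\sigma i}-a_{\sigma j}}-(a_i-a_j)\big|\leq\delta\,|a_i-a_j|\qquad\mbox{for all }i,j.
\end{equation}

We claim that $\tau:=\sigma^2$ is the identity. By (\ref{match}), applying $\tau$ multiplies each difference $a_i-a_j$ by $1+O(\delta)$. If $\tau i\neq i$, the differences $a_{\tau^{h+1}i}-a_{\tau^hi}$ along the cycle of $i$ all equal $(1+O(\delta))(a_{\tau i}-a_i)$. They sum to zero, which is impossible for small $\delta$.

Thus the points $\hat a_i:=(a_i+\overline{a_{\sigma i}})/2$ satisfy $\overline{\hat a_i}=\hat a_{\sigma i}$, and the last two are still $0$ and $1$. Moreover (\ref{match}) gives
\[
|(a_i-\hat a_i)-(a_j-\hat a_j)|\leq\tfrac\delta2|a_i-a_j|\leq\delta|\hat a_i-\hat a_j|.
\]

{\it Step 3: the path.} By Kirszbraun's theorem, the map $\hat a_i\mapsto a_i-\hat a_i$ extends to a $\delta$-Lipschitz map $\phi:\CC\to\CC$. Put $\gamma(s):=s+\phi(s)$. Then $\gamma(0)=0$, $\gamma(1)=1$, $|\gamma|\leq1+\delta$, and
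\[
|(\gamma(s)-a_j)-(s-\hat a_j)|\leq\delta|s-\hat a_j|.
\]
So the $i$th polynomial with coefficients $\bb^*$ takes at $\gamma(s)$ the value $(1+O(\delta))\,b^*_{iD}\prod_j(s-\hat a_j)$, where $j$ runs over the indices of its roots. The product is real, and $|\im b^*_{iD}|\leq\delta|b^*_{iD}|$. This value differs from $y:=P_i(\z',\gamma(s)t)$ by $O(\delta\eta)$. Therefore $|\im y|\leq C\delta(|y|+\eta)$. Also $|y|\leq(1+\delta)^{2D}$, because $\|P_i\|\leq1$. For small $\delta$ we conclude that $y\in U(\theta,\eta)$.
\end{IEEEproof}

\begin{lem}\label{primitive}
Let $f$ be real and holomorphic on $W:=W(\cP,\theta,\eta)$. With $\gamma$ as in Lemma \ref{path}, the formula
\[
If(\z',t):=t\int_0^1f(\z',\gamma(s)t)\,\gamma'(s)\,ds
\]
defines a real holomorphic function on $W(\cP',\theta',\eta^A)$. It is linear in $f$ and satisfies $\partial_tIf=f$ and $|If|\leq3\sup|f|$.
\end{lem}
\begin{IEEEproof}
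The components of the fiber $\{\zeta:(\z',\zeta)\in W\}$ are simply connected. Indeed, $P_i(\z',\cdot)$ maps a Jordan curve in the fiber into the simply connected set $U(\theta,\eta)$, so by the argument principle it maps the interior of the curve there too. Hence $If$ equals the integral of $f(\z',\cdot)$ along {\it any} path from $0$ to $t$ in the fiber.

For nearby points one may use the same path followed by a short segment. This gives holomorphy and $\partial_tIf=f$. Conjugating the path shows that $If$ is real. The bound follows from $|t|,|\gamma'|\leq3/2$.
\end{IEEEproof}

\subsection{A Stokes identity for the smoothed constraint}\label{sec-stokes}

Start from the list $\cP_M:=(z_1,\ldots,z_M,g_1,\ldots,g_m)$. For $l=M,\ldots,n+1$, let $\cP_{l-1}$ be the list of all $P(z_1,\ldots,z_{l-1},\pm1)$, $P\in\cP'_l$, with the coordinates placed first. Finally let
\[
\cP_*:=(\cP'_M,\ldots,\cP'_{n+1},\cP_n),
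\]
a list in all $M$ variables. These lists depend only on $g_1,\ldots,g_m$, and $\cP_n$ involves only $\x$.

For $\bv=(v_{n+1},\ldots,v_M)$ put
\[
\Div\bv:=\sum_{l=n+1}^M\frac{\partial}{\partial z_l}\big((1-z_l^2)v_l\big).
\]
If $\bv$ is smooth on $[-1,1]^M$, then $\int\Div\bv(\x,\cdot)\,d\nu=0$ for every $\x\in\X$.

For $\beta\in(0,1/2]$ define the smoothed step function
\[
\psi(y):=\frac12\Big(1+\frac{y+\beta}{\sqrt{y^2+\beta^2}}\Big).
\]
On $U(1/4,\beta)$ we have $\re(y^2+\beta^2)\geq\frac34(|y|^2+\beta^2)$, so $\psi$ is real, holomorphic and bounded by an absolute constant there. Direct computation gives
\begin{equation}\label{psi}
\psi\geq1\ \mbox{ on }[0,1],\qquad\psi(y)^2+\psi(-y)^2=1+\frac{\beta}{\sqrt{y^2+\beta^2}} .
\end{equation}
Let $\Sigma_1:=\{(1,\ldots,1)\}$ and $\Sigma_2:=\{-1,1\}^m\setminus\Sigma_1$. The functions
\[
\chi_i:=\sum_{\sigma\in\Sigma_i}\prod_{j=1}^m\psi(\sigma_jg_j)^2,\qquad i=1,2,
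\]
are smoothed indicators of $\K$ and of its complement. For $\rho\in\R[\omega]$ put
\[
\bar\rho:=\int\rho\,d\nu,\qquad\Lambda(\rho):=\max\{|\rho(\omega)|:\omega\in\CC^p,\ |\omega|_\infty\leq2\}.
\]

\begin{prop}\label{stokes}
Let $\kappa:=1/(2D_0)$. There are $\theta\in(0,1/4]$, $A_*\geq1$ and $C$, depending only on the $g_j$, such that the following holds whenever $\Lambda(\rho)\leq1$, $\beta\in(0,1/2]$ and $\eta=\beta^{A_*}$. For $i=1,2$ there are a real holomorphic function $f_i$ on $W(\cP_n,\theta,\eta)$ and a real holomorphic field $\bv_i$ on $W(\cP_*,\theta,\eta)$, both bounded by $C/\eta$, such that on $W(\cP_*,\theta,\eta)$
\begin{align}
f_i+\Div\bv_i&=\rho\,\chi_i,\label{id}\\
|w\,(f_1+f_2-\bar\rho)|&\leq C\beta^\kappa.\label{gap}
\end{align}
\end{prop}
\begin{IEEEproof}
Let $f^{(M)}$ be real, holomorphic and bounded by $C$ on $W(\cP_M,1/4,\beta)$. For $l=M,\ldots,n+1$, with $\z'=(z_1,\ldots,z_{l-1})$, define
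\begin{align*}
f^{(l-1)}(\z')&:=\tfrac12\big(If^{(l)}(\z',1)-If^{(l)}(\z',-1)\big),\\
V_l(\z',t)&:=If^{(l)}(\z',t)-If^{(l)}(\z',-1)-(t+1)f^{(l-1)}(\z').
\end{align*}
Each use of Lemma \ref{primitive} decreases the first parameter of $W$ and raises the second to a fixed power. So for some fixed $\theta$ and $A_*$, the function $f^{(n)}$ is defined on $W(\cP_n,2\theta,\eta)$, all $V_l$ are defined on $W(\cP_*,2\theta,\eta)$, and all are bounded by $C$.

We have $\partial_tV_l=f^{(l)}-f^{(l-1)}$, and $V_l=0$ at $t=\pm1$. Hence $v_l:=V_l/(1-z_l^2)$ is holomorphic. By (\ref{nest}) and the maximum principle on discs of radius $c\eta$, it is bounded by $C/\eta$ on $W(\cP_*,\theta,\eta)$. Summing over $l$ gives $f^{(n)}+\Div\bv=f^{(M)}$. The choice $f^{(M)}=\rho\chi_i$ proves (\ref{id}).

For (\ref{gap}) take $f^{(M)}=\rho(\chi_1+\chi_2-1)$. On polynomials $I$ is the usual primitive, so $f^{(n)}=f_1+f_2-\bar\rho$. Let $N_{jl}(z_1,\ldots,z_l)$ be the largest modulus of a coefficient of $g_j$, viewed as a polynomial in $z_{l+1},\ldots,z_M$. We show by downward induction that
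\begin{equation}\label{ind}
|f^{(l)}|\leq C\beta^\kappa\sum_jN_{jl}^{-\kappa}.
\end{equation}
For $l=M$ we have $N_{jM}=|g_j|$, and (\ref{ind}) follows from $\chi_1+\chi_2=\prod_j\big(1+\beta(g_j^2+\beta^2)^{-1/2}\big)$.

For the induction step, let $q\neq0$ be a complex univariate polynomial of degree at most $D_0$. For $|\zeta|\leq3/2$ we have $|q(\zeta)|\geq c\|q\|\prod|\zeta-a|$, where the product is over the roots with $|a|\leq3$. If $\gamma$ is a path from Lemma \ref{path} and $s_a$ minimizes $|\gamma(s)-a|$, then
\[
\tfrac12|s-s_a|\leq|\gamma(s)-\gamma(s_a)|\leq2|\gamma(s)-a|.
\]
The same holds for $-\gamma$. Since $\kappa D_0=1/2$, H\"older's inequality gives
\[
\int_0^1|q(\pm\gamma(s))|^{-\kappa}ds\leq C\|q\|^{-\kappa}.
\]
For fixed $\z'$, one of the coefficients defining $N_{jl}(\z',\cdot)$ is a polynomial $q$ with $\|q\|\geq N_{j,l-1}(\z')$, and $N_{jl}(\z',\cdot)\geq|q|$. This proves (\ref{ind}) for $l-1$. Finally $|w|\leq CN_{jn}^2$ and $N_{jn}\leq C$ for each $j$, so (\ref{ind}) with $l=n$ gives (\ref{gap}).
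\end{IEEEproof}

\subsection{Rational sums of squares}

Let $\cP=(P_1,\ldots,P_L)$ be any list in $l$ variables, and let $k\geq\max_i\deg P_i$. Put
\[
q_k(y):=\prod_{j=0}^k(y^2+4^{-j}),\qquad Q_\cP:=\prod_{i=1}^Lq_k(P_i).
\]
The polynomial $Q_\cP$ is positive on $\R^l$. Define the real vector spaces
\begin{align*}
\cH_a&:=\{u/q_k^a:\ u\in\R[y],\ \deg u\leq a(2k+3)\},\\
\cR_a(\cP)&:=\Big\{u/Q_\cP^a:\ u\in\R[\z],\ \deg u\leq a(2k+3)\textstyle\sum_i\deg P_i\Big\}.
\end{align*}
Thus $\cH_a$ consists of the rational functions with poles only at $\infty$ and $\pm\ii2^{-j}$, $0\leq j\leq k$, each of order at most $a$. Both families of spaces increase with $a$. If $E(\y)$ lies in the tensor product $\cH_a^{\otimes L}$, then $E\circ\cP\in\cR_a(\cP)$. Let
\[
\cM(\cP):=\Big\{s_0+\sum_{i=1}^Ls_i\,(1-P_i^2):\ \mbox{each $s_i$ is a sum of squares of elements of }\cR_{3k}(\cP)\Big\}.
\]
Its elements are nonnegative on $[-1,1]^l$.

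In the rest of this section $\theta$ is fixed and $\eta=2^{-J}$ with $1\leq J\leq k$. We call a quantity {\it moderate} if its modulus is at most $\eta^{-C}$, and {\it negligible} if its modulus is at most $\eta^{-C}e^{-ck}$. In each lemma, the constants in the conclusion depend only on $\cP$, $\theta$ and the constants in the hypotheses. A negligible quantity remains so after multiplication by a moderate one, or by a fixed power of $k$.

We use the Ohsawa--Takegoshi theorem \cite{ot} in the following form. If $\cD$ is a bounded pseudoconvex open set and $Z$ is a complex hyperplane, then every square-integrable holomorphic function on $\cD\cap Z$ has a holomorphic extension to $\cD$ whose $L_2$ norm is larger by at most a factor depending only on the dimension and the diameter of $\cD$.

\begin{lem}\label{lift}
Put $u_i(\y):=y_i-P_i(y_1,\ldots,y_l)$ for $l<i\leq L$. All functions below are real and holomorphic.

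(a) If $f$ is moderate on $W(\cP,\theta,\eta)$, there is a moderate $\tilde f$ on $U(\theta/2,\eta)^L$ with $\tilde f\circ\cP=f$ on $W(\cP,\theta/2,\eta)$.

(b) If $G$ is moderate on $U(\theta,\eta)^L$ and $G\circ\cP=0$, then $G=\sum_{i>l}u_iH_i$ on $U(\theta/2,\eta)^L$ with moderate $H_i$.
\end{lem}
\begin{IEEEproof}
The map $\y\mapsto(y_1,\ldots,y_l,u_{l+1},\ldots,u_L)$ is a polynomial automorphism of $\CC^L$. It takes $U(\theta,\eta)^L$ to a pseudoconvex set $\cD$, bounded independently of $\eta$. Let $\cD_i$ be the slice $u_{i+1}=\cdots=u_L=0$, so that $\cD_l=W(\cP,\theta,\eta)$ and $\cD_L=\cD$. By (\ref{nest}), after any fixed decrease of $\theta$, each point of the new set is the center of a ball of radius $c\eta$ in the old one.

A moderate function on $\cD_i$ extends successively to $\cD_{i+1},\ldots,\cD_L$ with moderate $L_2$ norm, by the Ohsawa--Takegoshi theorem. By the mean value inequality, the extension is moderate after a decrease of $\theta$. The case $i=l$ is (a).

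For (b), suppose that $G$ vanishes on $\cD_{i-1}$, as it does for $i=l+1$. Then $G/u_i$ is holomorphic on $\cD_i$. By the maximum principle on discs of radius $c\eta$, it is moderate after a decrease of $\theta$. Extend it to a moderate function $H_i$. Then $G-u_iH_i$ vanishes on $\cD_i$, and we repeat the argument until $i=L$. The finitely many decreases can be chosen to total $\theta/2$.

In both parts, replacing each function $H$ by $(H(\y)+\overline{H(\bar\y)})/2$ makes it real.
\end{IEEEproof}

\begin{lem}\label{approx}
If $H$ is real, holomorphic and moderate on $U(\theta,\eta)^L$, there is $H^{[k]}\in\cH_k^{\otimes L}$ such that $H-H^{[k]}$ and its first derivatives are negligible on $[-1,1]^L$.
\end{lem}
\begin{IEEEproof}
Let $\Phi$ map the complement of $[-1,1]$ in the Riemann sphere onto the unit disc, with $y=(\Phi+\Phi^{-1})/2$. Let $B$ be a Blaschke product with real coefficients and simple zeros at $0$ and at $\Phi(\pm\ii2^{-j})$, $0\leq j\leq J$. Since $B(1/t)=1/B(t)$,
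\[
\Psi(y):=\tfrac12\big(B(\Phi(y))^k+B(\Phi(y))^{-k}\big)
\]
is a rational function of $y$, and it lies in $\cH_k$.

We have $\Psi(\cos t)=\cos(k\arg B(e^{\ii t}))$, and $\arg B(\pm1)\in\pi\mathbb Z$. Also $|B'|\leq C/\eta$ on the unit circle, because $1-|\Phi(\pm\ii2^{-j})|\geq c2^{-j}$. Hence $|\Psi|\leq1$ and $|\Psi'|\leq Ck^2\eta^{-2}$ on $[-1,1]$.

The contour $\Gamma:=\partial U(\theta/2,\eta)$ has bounded length and is at distance at least $c\eta$ from $[-1,1]$. We claim that $|B\circ\Phi|\leq e^{-c}$ on $\Gamma$. If $|\zeta|=1+\theta/2$, this follows from $|\Phi(\zeta)|\leq1/|\zeta|$. Otherwise, by symmetry, we may assume $\im\zeta=\frac\theta2(|\zeta|+\eta)$. Choose $t=2^{-j}$, $0\leq j\leq J$, with $t\leq|\zeta|+\eta<2t$. The Schwarz--Pick lemma on the upper half-plane gives
\[
|B(\Phi(\zeta))|^2\leq\Big|\frac{\zeta-\ii t}{\zeta+\ii t}\Big|^2=1-\frac{4t\,\im\zeta}{|\zeta+\ii t|^2}\leq1-\frac{2\theta}9 .
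\]
This proves the claim, and so $|\Psi|\geq ce^{ck}$ on $\Gamma$.

For $\zeta\in\Gamma$, the kernel
\[
\frac{\Psi(\zeta)-\Psi(y)}{\Psi(\zeta)(\zeta-y)}=\frac1{\zeta-y}-\frac{\Psi(y)}{\Psi(\zeta)(\zeta-y)}
\]
lies, as a function of $y$, in the complexification of $\cH_k$. In $C^1[-1,1]$ the first term on the right is moderate and the second is negligible. Substitute this kernel for each of the $L$ Cauchy kernels in Cauchy's formula for $H$ on $\Gamma^L$, and take the real part.
\end{IEEEproof}

The next lemma converts a holomorphic identity into an exact certificate.

\begin{lem}\label{cert}
Let $G$ be real, holomorphic and moderate on $U(\theta,\eta)^L$. Assume that $G\circ\cP=S^2$ for a real holomorphic function $S$ on $W(\cP,\theta,\eta)$, possibly zero. If $E\in\cH_{3k}^{\otimes L}$ and $E-G$ is negligible on $[-1,1]^L$, then $E\circ\cP+\tau\in\cM(\cP)$ for a negligible constant $\tau\geq0$.
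\end{lem}
\begin{IEEEproof}
By Lemma \ref{lift}, $G=\tilde S^2+\sum_iu_iH_i$ on $U(\theta/4,\eta)^L$ with moderate $\tilde S$ and $H_i$. By Lemma \ref{approx},
\[
E_0:=E-(\tilde S^{[k]})^2-\sum_iu_iH_i^{[k]}\in\cH_{3k}^{\otimes L}
\]
is negligible on the whole cube $[-1,1]^L$. Since $u_i\circ\cP=0$, it suffices to prove the conclusion for $E_0$.

Choose $\dim\cH_{3k}=O(k^2)$ nodes in $[-1,1]$ that maximize the modulus of the interpolation determinant of $\cH_{3k}$. By Cramer's rule, the associated Lagrange functions $\ell$ satisfy $|\ell|\leq1$ on $[-1,1]$. The Markov--Luk\'acs theorem, applied to the numerator of $1-\ell^2$, gives $1-\ell^2=s_0+(1-y^2)s_1$, where $s_0,s_1$ are sums of squares in $\cH_{3k}$. For a product $\Pi=\ell_1(y_1)\cdots\ell_L(y_L)$ of Lagrange functions,
\[
1\pm\Pi=\tfrac12(1\pm\Pi)^2+\tfrac12\sum_{i=1}^L\big(1-\ell_i(y_i)^2\big)\prod_{j<i}\ell_j(y_j)^2,
\]
so $1\pm\Pi\circ\cP\in\cM(\cP)$. Now $E_0$ is a linear combination of $O(k^{2L})$ such products, and the coefficients are values of $E_0$ on the cube. Take for $\tau$ the sum of their moduli.
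\end{IEEEproof}

\section{Main Result}

We begin with a polynomial density. Let $\rho\in\R[\omega]$ be nonzero and nonnegative on $[-1,1]^p$, and put
\[
F_\rho(\x):=\int_{\K_\x}\rho\,d\nu .
\]
If $d\mu=\rho1_\om\,d\nu$, then $F_\rho=F$. We do not require $\bar\rho=1$, and the set $\om$ plays no role in Theorem \ref{main}.

\subsection*{Semidefinite programs}

Write $\cM:=\cM(\cP_*)$. For $\sigma\in\{-1,1\}^m$, let $\cM_\sigma$ be the set of sums $s+\sum_js_j\sigma_jg_j$, where $s\in\cM$ and each $s_j$ is a sum of squares of elements of $\cR_{3k}(\cP_*)$. Consider
\begin{equation}\label{sdp}
\begin{array}{rl}
\delta_k:=\inf&\delta\\[2pt]
\mbox{s.t.}&\varphi_i\in\cM,\qquad\varphi_i-1\in\cM_\sigma\quad(\sigma\in\Sigma_i),\qquad i=1,2,\\[2pt]
&r_i+\Div\bv_i-\rho\,\varphi_i\in\cM,\qquad i=1,2,\\[2pt]
&\delta-w\,(r_1+r_2-\bar\rho)\in\cM,
\end{array}
\end{equation}
in the unknowns $\delta\in\R$, $r_i\in\cR_k(\cP_n)$, $\varphi_i\in\cR_{2k}(\cP_*)$ and $\bv_i\in\cR_k(\cP_*)^p$.

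All denominators are fixed. If $\deg\rho\leq k$, multiplication by $Q_{\cP_*}^{6k}$ turns the constraints into polynomial identities of degree $O(k^2)$, affine in the unknown coefficients and Gram matrices. So (\ref{sdp}) is a semidefinite program with a fixed number of matrices, each of order $O(k^{2M})$. Its data are obtained from the coefficients of $\rho$ and the $g_j$ by finitely many elementary operations. The functions $r_1,r_2$ depend only on $\x$, and have the common positive denominator $Q_{\cP_n}^k$.

\begin{thm}\label{main}
(a) Every feasible solution of (\ref{sdp}) gives functions $\overline r:=r_1$ and $\underline r:=\bar\rho-r_2$ with
\[
\underline r\leq F_\rho\leq\overline r,\qquad w\,(\overline r-\underline r)\leq\delta\qquad\mbox{on }\X .
\]
(b) There are $C,c,k_0>0$, depending only on $g_1,\ldots,g_m$, such that for all $k\geq\max(k_0,\deg\rho)$ the program is feasible and
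\[
\delta_k\leq C\,\Lambda(\rho)\,e^{-ck}.
\]
\end{thm}
\begin{IEEEproof}
(a) On $[-1,1]^M$ the first line of constraints gives $\varphi_1\geq1_\K$ and $\varphi_2\geq1-1_\K$. Integrating the second line against $\nu$ gives $r_1\geq F_\rho$ and $r_2\geq\bar\rho-F_\rho$. The last line gives the bound on $\overline r-\underline r$.

(b) The program is homogeneous in $(\rho,r_i,\bv_i,\delta)$, so assume $\Lambda(\rho)=1$. Take $\theta,A_*$ from Proposition \ref{stokes}. Let $J$ be an integer with $A_*\leq J\leq k$, and put $\eta=2^{-J}$ and $\beta=\eta^{1/A_*}$. Write $\cP_*=(P_1,\ldots,P_L)$, so that $P_{M+j}=g_j$. We regard polynomials in $\z$ as polynomials in $(y_1,\ldots,y_M)$, and satisfy the three lines of constraints in turn.

{\it First line.} By Lemma \ref{approx} in one variable, after adding a negligible constant, there is $\hat\psi\in\cH_k$ such that $\hat\psi-\psi$ is nonnegative and negligible on $[-1,1]$. Put
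\[
\hat\chi_i(\y):=\sum_{\sigma\in\Sigma_i}\prod_j\hat\psi(\sigma_jy_{M+j})^2,\qquad\varphi_i:=\hat\chi_i\circ\cP_*\in\cM .
\]
By (\ref{psi}), $\hat\psi^2\geq1$ on $[0,1]$. The Markov--Luk\'acs theorem gives $\hat\psi^2-1=s_0+y(1-y)s_1$, with sums of squares in $\cH_k$. Moreover
\[
y(1-y)=y(1-y)^2+\tfrac12y^2(1-y)^2+\tfrac12y^2(1-y^2).
\]
Substitute $y=\sigma_jy_{M+j}$, and use $\prod_jt_j^2-1=\sum_j(t_j^2-1)\prod_{j'<j}t_{j'}^2$ with $t_j=\hat\psi(\sigma_jy_{M+j})$. All squares that occur are squares of elements of $\cH_{k+2}^{\otimes L}$. Hence $\varphi_i-1\in\cM_\sigma$ for $\sigma\in\Sigma_i$.

{\it Second line.} Apply Lemma \ref{lift}(a) to the functions of Proposition \ref{stokes}, using the list $\cP_n$ for $f_i$ and the list $\cP_*$ for the fields. We get moderate $\tilde f_i$ and $\tilde\bv_i$, where $\tilde f_i$ depends only on the variables attached to $\cP_n$. Define $\tilde\chi_i$ like $\hat\chi_i$, with $\psi$ in place of $\hat\psi$. The operator
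\[
\mathcal L\bv:=\sum_{l=n+1}^M\sum_{j=1}^L\frac{\partial P_j}{\partial z_l}(y_1,\ldots,y_M)\,\frac{\partial}{\partial y_j}\big((1-y_l^2)v_l\big)
\]
satisfies $(\mathcal L\bv)\circ\cP_*=\Div(\bv\circ\cP_*)$. Let
\[
G:=\tilde f_i+\mathcal L\tilde\bv_i-\rho\tilde\chi_i,\qquad
E:=\tilde f_i^{[k]}+\mathcal L\tilde\bv_i^{[k]}-\rho\hat\chi_i,
\]
where $\tilde f_i^{[k]}$ is formed in the variables attached to $\cP_n$ only.

By (\ref{nest}) and Cauchy's estimates, $G$ is moderate on $U(\theta/4,\eta)^L$, and $G\circ\cP_*=0$ by (\ref{id}). By Lemma \ref{approx}, $E-G$ is negligible on the real cube. The operator $\mathcal L$ raises the orders of poles by a bounded amount, and $\deg\rho\leq k$. So $E\in\cH_{3k}^{\otimes L}$ when $k_0$ is large. By Lemma \ref{cert}, the second line holds with
\[
r_i:=\tilde f_i^{[k]}\circ\cP_*+\tau_i\in\cR_k(\cP_n),\qquad\bv_i:=\tilde\bv_i^{[k]}\circ\cP_*,
\]
for negligible constants $\tau_i$.

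{\it Third line.} Let $C_1$ exceed the constant in (\ref{gap}), and now put
\[
G:=C_1\beta^\kappa-w\,(\tilde f_1+\tilde f_2-\bar\rho).
\]
Then $G\circ\cP_*$ has positive real part on $W(\cP_*,\theta/2,\eta)$, so its principal square root is real and holomorphic. Let $E$ be obtained from $G$ by replacing $\tilde f_i$ with $\tilde f_i^{[k]}+\tau_i$. By Lemma \ref{cert}, the third line holds with $\delta=C_1\beta^\kappa+\tau$, where $\tau$ is negligible.

We have shown that
\[
\delta_k\leq C_12^{-\kappa J/A_*}+2^{CJ}e^{-ck},\qquad A_*\leq J\leq k,
\]
with constants independent of $J$, $k$ and $\rho$. Take $J=\lfloor c'k\rfloor$ with $c'>0$ small.
\end{IEEEproof}

We do not need the infimum to be attained. Below, to {\it solve} (\ref{sdp}) means to find any feasible point with $\delta\leq\delta_k+2^{-k}$.

\subsection{Analytic densities and the non-compact case}\label{general}

For $\mu$ in class (C) or (E) and each integer $N\geq1$, there are a radius $R_N\in[1,N]$, a nonzero polynomial $\rho_N\geq0$ on $[-1,1]^p$ and a number $\tau_N$ such that
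\begin{equation}\label{model}
\Big|\mu(S)-\int1_S(R_N\bu)\rho_N(\bu)\,d\nu(\bu)\Big|\leq\tau_N\quad\mbox{for all Borel sets }S\subset\om,
\end{equation}
\[
\deg\rho_N\leq CN,\qquad\Lambda(\rho_N)\leq e^{CN},\qquad\tau_N\leq Ce^{-cN}.
\]

In case (C), take $R_N=1$ and let $\rho_N$ be the Chebyshev expansion of the density with respect to $\nu$, truncated at degree $N$, plus a bound on the geometrically small truncation error. The estimate of $\Lambda(\rho_N)$ holds because $\rho_N$ is bounded on the real box.

In case (E), take $R_N=N^{1/\deg q}$. The mass of $\mu$ outside $[-R_N,R_N]^p$ is at most $Ce^{-cN}$, and $|q(R_N\bu)|\leq CN$ for complex $\bu$ with $|\bu|_\infty\leq2$. Let $\rho_N(\bu):=(2R_N)^pT(-q(R_N\bu))$, where $T$ is the Taylor polynomial of $\exp$ whose order is a large even multiple of $N$. Then $T$ is positive on $\R$, and is within $e^{-N}$ of $\exp$ on the disc of radius $CN$.

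We regard $(R_N,\rho_N,\tau_N)$ as the given description of $\mu$. To keep the constants of Theorem \ref{main} independent of $R_N$, introduce an extra decision variable $x_0\in[-1,1]$ and the polynomials
\[
\hat g_j(x_0,\x,\bu):=\sum_\alpha g_{j\alpha}(\x)\,x_0^{D_0-|\alpha|}\,\bu^\alpha .
\]
At $x_0=1/R_N$ they have the signs of $g_j(\x,R_N\bu)$, and their weight (\ref{weight}) is at least $R_N^{-2mD_0}w(\x)$.

For each $N\leq k$ with $\deg\rho_N\leq k$, solve (\ref{sdp}) with the data $(\hat g_j)$ and $\rho_N$. Keep the solution with the smallest value of $R_N^{2mD_0}\delta+2\tau_N$, call this value $\Delta_k$, and put
\[
\overline r_k:=\overline r(1/R_N,\cdot)+\tau_N,\qquad\underline r_k:=\underline r(1/R_N,\cdot)-\tau_N .
\]
These functions have a common denominator $b_k$ that is positive on $\R^n$. It and the numerators have degree at most $C_0k^2$, for a fixed $C_0$. For a polynomial density, a single program without the variable $x_0$ suffices.

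\begin{cor}\label{bracket}
Let $\mu$ be in class (C) or (E). For all large $k$,
\[
\underline r_k\leq F\leq\overline r_k,\qquad w\,(\overline r_k-\underline r_k)\leq\Delta_k\leq Ce^{-ck}\qquad\mbox{on }\X .
\]
\end{cor}
\begin{IEEEproof}
All but the last inequality follow from Theorem \ref{main}(a), from (\ref{model}) with $S=\K_\x$, and from $w\leq1$. By Theorem \ref{main}(b), every admissible $N$ gives
\[
\Delta_k\leq N^{2mD_0}\big(Ce^{CN-ck}+2^{-k}\big)+Ce^{-cN}.
\]
Take $N=\lfloor c'k\rfloor$ with $c'>0$ small.
\end{IEEEproof}

\subsection{Guarantees for outer and inner approximations}

Given a large $d$, let $k:=\lfloor\sqrt{d/C_0}\rfloor$. The polynomials
\[
\overline h_d:=b_k\,(\overline r_k-1+\epsilon),\qquad\underline h_d:=b_k\,(\underline r_k-1+\epsilon)
\]
have degree at most $d$. Define
\[
\overline\X^d_\epsilon:=\{\x\in\X:\overline h_d(\x)\geq0\},\qquad\underline\X^d_\epsilon:=\{\x\in\X:\underline h_d(\x)\geq0\}.
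\]

To pass from functions to sets, we must bound the volume of the region where $F$ is close to $1-\epsilon$. A function is {\it constructible} if it is a finite sum $\sum_\alpha a_\alpha\ell^\alpha$, where $\ell=(\log e_1,\ldots,\log e_r)$ and the functions $a_\alpha$ and $e_i>0$ are globally subanalytic. Cluckers and Miller \cite[Theorem 1.3]{cm} proved that if $f(\x,\omega)$ is constructible and integrable in $\omega$ for every $\x$, then $\int f(\x,\omega)\,d\omega$ is constructible. We also use standard facts from \cite{ddm,yc}: analytic cell decomposition and the \L ojasiewicz inequality for globally subanalytic functions, the o-minimality of $\R_{\rm an,exp}$, and the bound $O(t)$ for the volume of the $t$-neighborhood of a bounded globally subanalytic set with empty interior.

\begin{lem}\label{margin}
If $H$ is constructible on a bounded globally subanalytic set $Y\subset\R^n$, then there are $C,c>0$ with $\lambda\{0<|H|\leq t\}\leq Ct^c$ for all $t\in(0,1]$.
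\end{lem}
\begin{IEEEproof}
We use induction on the largest $\alpha$ occurring in $H$, in the graded lexicographic order. By cell decomposition we may assume that $Y$ is open and connected, that all $a_\alpha$ and $e_i$ are analytic, and that each $a_\alpha$ vanishes either everywhere or nowhere. If all vanish there is nothing to prove.

Otherwise let $a$ be the leading nonzero coefficient. The \L ojasiewicz inequality gives $|a|\geq c\,{\rm dist}(\cdot,\partial Y)^C$, so $\lambda\{|a|\leq t\}\leq Ct^c$. With $H_1:=H/a$,
\[
\{0<|H|\leq t\}\subset\{|a|\leq\sqrt t\}\cup\{0<|H_1|\leq\sqrt t\},
\]
so it suffices to treat $H_1$. This is trivial if $H_1$ is constant.

If not, some derivative $\partial_iH_1$ is analytic and not identically zero, so its zero set is null. It involves only smaller monomials in $\ell$, because $H_1$ has leading coefficient $1$. By induction, $\lambda\{|\partial_iH_1|\leq\sqrt t\}\leq Ct^c$. By o-minimality, the set $\{|\partial_iH_1|>\sqrt t\}$ meets each line parallel to the $i$th axis in a bounded number of intervals. In each of them $\{|H_1|\leq t\}$ has length at most $2\sqrt t$. Fubini's theorem completes the proof.
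\end{IEEEproof}

\begin{cor}\label{sets}
Let $\K$ be as in (\ref{setk}), let $\mu$ be in class (C) or (E), and let $d$ be large.

(a) For every $\epsilon\in(0,1)$ we have $\underline\X^d_\epsilon\subset\X^*_\epsilon\subset\overline\X^d_\epsilon$, and the left side of (\ref{rate}) tends to $0$.

(b) The bound (\ref{rate}) holds for every $\epsilon$ in case (C), and for almost every $\epsilon$ in case (E). Its constants depend on the $g_j$, on $\mu$ and on $\epsilon$.

(c) If $w>0$ on $\X$, put $t_d:=\Delta_k/\min_\X w\leq Ce^{-c\sqrt d}$. Then for every $\epsilon$,
\[
\X^*_{\epsilon-t_d}\subset\underline\X^d_\epsilon\subset\X^*_\epsilon\subset\overline\X^d_\epsilon\subset\X^*_{\epsilon+t_d}.
\]
\end{cor}
\begin{IEEEproof}
All inclusions follow from Corollary \ref{bracket}. Put $t:=\sqrt{\Delta_k}\leq Ce^{-c\sqrt d}$. Where $w>t$ we have $\overline r_k-\underline r_k\leq t$. So both sets in (\ref{rate}) are contained in
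\[
\{w\leq t\}\cup\{0<|F-1+\epsilon|\leq t\}.
\]
Since $w$ is a nonzero polynomial, the first set has measure at most $Ct^c$. The measure of the second tends to $0$ with $t$, which proves (a).

In case (C), the product of $1_\K$ and the density is bounded and globally subanalytic, with bounded support. So $F$ is constructible, and Lemma \ref{margin} applies to $F-1+\epsilon$. In case (E), the monotone function $s\mapsto\lambda\{F\leq s\}$ has a finite derivative at $1-\epsilon$ for almost every $\epsilon$. For such $\epsilon$ the second set has measure $O(t)$.
\end{IEEEproof}

Part (c) controls optimal values, which convergence in measure does not. Any point of $\underline\X^d_\epsilon$ is feasible at risk $\epsilon$, and the infimum of an objective over $\underline\X^d_\epsilon$ is at most its infimum at risk $\epsilon-t_d$.

\subsection{Examples and lower bounds}

We first check that polynomial majorants of $F$ cannot give (\ref{rate}).

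\begin{ex}\label{ex1}
Let $\X=\om=[-1,1]$, $\mu=\nu$ and $\K=\{x\leq0,\ \omega^2\leq1\}$, so that $F=1_{[-1,0]}$. With or without Stokes constraints, the scheme of \cite{las} returns $\{h\geq1-\epsilon\}$ for a polynomial $h\geq F$. It satisfies $\int_\X h\,d\lambda\leq2$, because the constant $1$ is feasible. If $\deg h\leq d$, the inequalities of Nikolskii and Markov give $|h'|\leq Cd^4$ on $\X$. Since $h(0)\geq1$, the excess volume is at least $c\,\epsilon\,d^{-4}$. The jump of $F$ also shows that the weight $w$ cannot be dropped from Theorem \ref{main}.
\end{ex}

The next family shows that the exponent in (\ref{rate}) is optimal. We use the boxes $\X=[0,1]^n$ and $\om=[0,1]^2$, which differ from the standard ones by an affine change of variables, and let $\mu$ be uniform. For a unit vector $\ba\in\R^n$, let $\K\subset\X\times\om$ be defined by
\begin{equation}\label{hard}
\omega_2\leq\frac12-\frac{x_1\cdots x_n}{2n}\sum_{i=1}^n\frac{a_i\,(1-x_i)}{x_i+(1-x_i)\omega_1},
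\end{equation}
with the denominators cleared. For $\x\in(0,1]^n$ the right side lies in $[0,1]$, and integration over $\omega_1$ gives
\[
F(\x)=\frac12+\frac{x_1\cdots x_n}{2n}\sum_ia_i\log x_i .
\]
In the coordinates $\xi_i=\log x_i$, the set $\X^*_{1/2}$ is therefore given by $\ba\cdot\xi\geq0$.

\begin{thm}\label{lower}
For every $\gamma>1/2$ there are $n$ and $\ba$ such that, for the constraint (\ref{hard}) and all large $d$, every real polynomial $h$ of degree at most $d$ satisfies
\[
\lambda\big(\{\x\in\X:h(\x)\geq0\}\,\triangle\,\X^*_{1/2}\big)\geq e^{-d^\gamma}.
\]
\end{thm}
\begin{IEEEproof}
We may assume $\gamma<1$. Choose $n$ and exponents with
\[
1/(n-1)<s_0<s_1<s_2<\gamma-1/2 .
\]
Let $\pi$ be the orthogonal projection onto $Z:=\ba^\perp$. For $\alpha\in\mathbb Z^n\setminus\{0\}$, the unit vectors $\ba$ with $|\pi\alpha|<|\alpha|^{-s_0}$ have measure $O(|\alpha|^{-(1+s_0)(n-1)})$, which is summable. By the Borel--Cantelli lemma, we can fix $\ba$ with entries of both signs such that
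\begin{equation}\label{dioph}
|\pi\alpha|\geq c|\alpha|^{-s_0},\qquad\alpha\in\mathbb Z^n\setminus\{0\}.
\end{equation}
Put $N:=d^\gamma$. Suppose that, for arbitrarily large $d$, some $h=\sum_\alpha h_\alpha\x^\alpha$ has error less than $e^{-N}$. Then $h\neq0$ for large $d$. The function
\[
\Theta(\xi):=\max_{h_\alpha\neq0}\big(\log|h_\alpha|+\alpha\cdot\xi\big)
\]
is $d$-Lipschitz.

{\it Step 1: $h$ is small on $Z$.} Since $\ba$ has entries of both signs, $Z$ contains a vector $\xi^*$ with all coordinates at most $-3$. Let $R:=c_1N$. The ball of center $R\xi^*$ and radius $2R$ lies in the negative orthant. If $c_1$ is small, the Jacobian of $\xi\mapsto e^\xi$ is at least $e^{-N/2}$ on this ball. So its misclassified points have $\xi$-measure at most $e^{-N/2}$.

Let $\xi\in Z$ with $|\xi-R\xi^*|\leq R$. The hyperplane $Z$ cuts the ball of center $\xi$ and radius $r=Ce^{-N/(2n)}$ into two halves, and each half contains a correctly classified point. Hence $h\circ\exp$ has a zero in this ball, where its gradient is at most $d(d+1)^ne^{\Theta(\xi)+dr}$. For large $d$ we get
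\begin{equation}\label{small}
|h(e^\xi)|\leq e^{\Theta(\xi)-cN},\qquad\xi\in Z,\ |\xi-R\xi^*|\leq R.
\end{equation}

{\it Step 2: a point where $\Theta$ is nearly affine.} Let $\xi^0$ maximize $\Theta(\xi)-(2d/R)|\xi-R\xi^*|^2$ on $Z$. The Lipschitz bound gives $|\xi^0-R\xi^*|\leq R/2$. Let $\alpha_0$ attain the maximum defining $\Theta(\xi^0)$. For some $\bb\in Z$ and all $\bu\in Z$,
\[
\alpha_0\cdot\bu\leq\Theta(\xi^0+\bu)-\Theta(\xi^0)\leq\bb\cdot\bu+(2d/R)|\bu|^2,
\]
which forces $\bb=\pi\alpha_0$. On the complexification of $Z$ define
\[
\phi(\bu):=h(e^{\xi^0+\bu})\,e^{-\Theta(\xi^0)-\alpha_0\cdot\bu}=\sum_\alpha\phi_\alpha\,e^{\pi(\alpha-\alpha_0)\cdot\bu}.
\]
Here $|\phi_\alpha|\leq1=|\phi_{\alpha_0}|$. We have $|\phi(\bu)|\leq(d+1)^ne^{(2d/R)|\re\bu|^2}$ everywhere. By (\ref{small}), $|\phi(\bu)|\leq e^{(2d/R)|\bu|^2-cN}$ for real $\bu$ with $|\bu|\leq R/2$.

{\it Step 3: imaginary directions.} Let $\bu\in Z$ with $|\bu|\leq d^{s_2}$. Note that $(d/R)d^{2s_2}=o(N)$ and $d^{s_2}=o(R)$. So the function $\zeta\mapsto\phi(\zeta\bu)$ is at most $e^{o(N)}$ in modulus on $|\zeta|\leq2$, and at most $e^{-cN}$ on $[-2,2]$. The two-constants theorem on the upper half-disc gives $|\phi(\ii\bu)|\leq e^{-cN}$, with a smaller $c$.

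Now let $\bu$ be a centered Gaussian vector in $Z$ with covariance $d^{2s_1}$ times the identity. On the one hand,
\[
|\mathbb E\,\phi(\ii\bu)|\leq e^{-cN}+(d+1)^n\,{\rm Prob}(|\bu|>d^{s_2})\to0 .
\]
On the other hand, by (\ref{dioph}) and $s_1>s_0$,
\[
\mathbb E\,\phi(\ii\bu)=\sum_\alpha\phi_\alpha\exp\big(-\tfrac12d^{2s_1}|\pi(\alpha-\alpha_0)|^2\big)=\phi_{\alpha_0}+o(1).
\]
This contradicts $|\phi_{\alpha_0}|=1$.
\end{IEEEproof}

\section{Conclusion}

Rational test functions with a fixed denominator give certified outer and inner approximations of a chance-constrained set, each defined by one polynomial inequality of degree $d$, with error $O(e^{-c\sqrt d})$. They are computed by semidefinite programs of size polynomial in $d$, and no method achieves a larger power of $d$ in the exponent in all dimensions. The dimension in Theorem \ref{lower} grows as $\gamma\to1/2$, so the best exponent for a given $n$ remains open. It would also be useful to replace $\cP_*$ by a much shorter list for structured constraints, since its length is the main obstacle to an implementation.

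\end{document}
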